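# Multidifferential Calculus: Dimension Bounds for Coincidence Sets and Transversal Intersections

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Our aim is to bound from below the size of a transversal intersection of two nonsmooth set-valued maps, and to widen the range of cases in which such an intersection is known to be nontrivial. We work with the multidifferentials of H. J. Sussmann [15], which bring together classical differentials, Clarke's generalized Jacobians and Warga's derivate containers, cf. [3, 19].

For $i=1,2$, let $F_i:X_i\to 2^Y$ be a set-valued map between Euclidean spaces. Let $\mathbf D_i\subseteq L(X_i,Y)$ be a multidifferential of $F_i$ at $(0,0)$ in the direction of a closed convex cone $C_i$, which we may assume to span $X_i$. These data are *transversal* if

$$D_1C_1-D_2C_2=Y\quad\text{for all }(D_1,D_2)\in\mathbf D_1\times\mathbf D_2. \tag{1.1}$$

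They are *strongly transversal* if, in addition, a single linear functional $\mu$ takes a positive value on every cone $D_1C_1\cap D_2C_2$. Sussmann's transversal intersection theorem ([15], Theorem 4.3.3) asserts that in this case $F_1(C_1)\cap F_2(C_2)$ contains nonzero points arbitrarily close to $0$. This remains true if $C_2$ is replaced by a *separator*, i.e. a closed subset that separates $0$ from the rest of $C_2$.

That conclusion is the same whether the cones meet along a ray or along a cone of high dimension. Moreover, $\mu$ may fail to exist even for two transversal Lipschitz graphs (Example 4.4.3). Yet $\mu$ cannot simply be omitted. Take $C_1=Y=\mathbb C$, $F_1=\mathrm{id}$, $C_2=[0,\infty[$ and $F_2\equiv0$. The curves $t\mapsto\varepsilon(e^{it/\varepsilon}-1)$ show that the unit circle is a multidifferential of $F_2$. Every pair of cones is then transversal and meets along a ray, but the intersection is $\{0\}$.

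In this example the equation $F_1(x_1)=F_2(x_2)$ still has a half-line of solutions, which the maps collapse to a point. We will see that such collapsing is the only difficulty. Put

$$Z=\{(x_1,x_2)\in C_1\times C_2: F_1(x_1)\cap F_2(x_2)\ne\emptyset\},\qquad d=\dim C_1+\dim C_2-\dim Y .$$

The *coincidence theorem* (Theorem 4.2.1) assumes only (1.1) and $d\ge1$. It says that, in every ball of small radius $r$ about $0$:

- $Z$ has covering dimension at least $d$;
- $Z$ has $d$-dimensional Hausdorff measure at least $c_0r^d$;
- $Z\setminus\{0\}$ meets every separator of $C_1\times C_2$ in a set of dimension at least $d-1$.

These dimensions are optimal. The two hypotheses are also necessary, even if one asks only that $0$ be a nonisolated point of $Z$ for all maps with the given multidifferentials.

The *transversal intersection theorem* (Theorem 4.4.1) concerns the set $F_1(C_1)\cap F_2(C_2)$ itself. It assumes (1.1) and one of four further conditions, each involving an integer $k\ge1$.

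| Further condition | Dimension $\ge k$ | Measure $\ge c_0r^k$ | Dimension $\ge k-1$ with a separator in place of $C_2$ |
|---|---|---|---|
| (H1) an $\mathbb R^k$-valued version of $\mu$ exists | yes | yes | yes |
| (H2) $k=d$; the convex hulls of the $\mathbf D_i$ consist of injective maps | yes | yes | yes |
| (H3) $k=d$; the $F_i$ are one-to-one and have closed graphs | yes | not claimed | yes |
| (H4) a linear combination of certain minors is positive on $\mathbf D_1\times\mathbf D_2$ | yes | yes | false in general |

Sussmann's theorem is the last entry of the first row for $k=1$, and the rest of that row is a fairly direct extension of it. The other three rows do not require strong transversality. The results depend on one another as follows:

$$\begin{array}{ccccc}
\boxed{\text{Theorem 2.2.1}}&\Rightarrow&\boxed{\text{Theorem 3.3.1}}&\Rightarrow&\boxed{\text{Theorems 4.2.1 and 4.5.1}}\\
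&&\Downarrow&&\\
\boxed{\text{Lemma 4.3.1}}&\overset{\text{(H4)}}{\Rightarrow}&\boxed{\text{Theorem 4.4.1}}&\Rightarrow&\boxed{\text{Theorem 4.3.3 of [15]}}
\end{array}$$

Work subsequent to [15] has enlarged the classes of maps and cones, cf. Sussmann [16, 17, 18], Palladino and Rampazzo [11], and Angrisani and Rampazzo [1]. The resulting intersection theorems, such as Theorem 4.37 of [18] and Lemma 2.13 of [1], still assume strong transversality and conclude that the intersection is nontrivial. Our coincidence theorem is false for the approximate generalized differential quotients of [18] (Example 4.2.2).

Covering dimensions of solution sets have been estimated when a complementing map of nonzero degree is given (Fitzpatrick, Massabò and Pejsachowicz [4]), and for perturbations of one surjective linear map (Ricceri [13]). Condition (1.1) supplies neither.

Our main argument combines two known ideas. One is Ważewski's construction of right inverses by differential equations [20], used in [15] following S. Łojasiewicz Jr. The other is the principle that a uniformly locally contractible manifold cannot be close to a polyhedron of lower dimension, cf. Gromov [6], Semmes [14] and, for separating sets, Kinneberg [10]. Our sets need not be manifolds or locally contractible, so we run a degree argument in the ambient space. Condition (H4) is modeled on polyconvexity [2] and on calibrations [7], cf. also Pankka [12].

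We treat single-valued continuous maps first, in §2, since the degree argument is clearest there. In §3 we pass to regular set-valued maps. In §4 we prove the coincidence and transversal intersection theorems, give examples, and finish with an open mapping theorem that estimates the fibers.

## 2 Continuous Maps Near a Submersion

*All linear spaces are real, finite-dimensional and Euclidean, and $B$ is the closed unit ball of the space at hand. In §2 and §3, $C$ is a closed convex cone with nonempty interior in $X$, and $\mathbf A$ is a nonempty compact subset of $L(X,W)$ such that $AC=W$ for all $A\in\mathbf A$. We assume that $d=\dim X-\dim W\ge1$.*

### 2.1 Two Flows

**Lemma 2.1.1** *There exist a compact neighborhood $\mathbf A'$ of $\mathbf A$, a constant $\kappa\ge1$, and smooth maps $u:L(X,W)\to X$ and $M:L(X,W)\to L(W,X)$, such that*

*(i) $|u(A)|\le\kappa$, $\|M(A)\|\le\kappa$ and $u(A)+B\subseteq C$ for all $A$;*

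*(ii) $\|A\|\le\kappa$, $Au(A)=0$ and $AM(A)=\mathrm{id}_W$ for $A\in\mathbf A'$.*

*Proof.* Given $\bar A\in\mathbf A$, pick $e\in\operatorname{Int}C$ and $e'\in C$ with $\bar Ae'=-\bar Ae$. A large multiple $u_0$ of $e+e'$ satisfies $\bar Au_0=0$ and $u_0+2B\subseteq C$. For $A$ in a small open neighborhood of $\bar A$, put $M(A)=A^*(AA^*)^{-1}$ and $u(A)=u_0-M(A)Au_0$. Then $AM(A)=\mathrm{id}_W$, $Au(A)=0$ and $u(A)+B\subseteq C$.

Finitely many of these neighborhoods cover a compact neighborhood $\mathbf A'$ of $\mathbf A$. On the complement of $\mathbf A'$ take $M=0$ and a constant $u$ with $u+B\subseteq C$. The conditions on $u$ and $M$ are convex, so a smooth partition of unity joins these choices into bounded global maps. $\square$

We fix these objects and set

$$c=\frac1{4\kappa},\qquad\beta=\frac c4,\qquad\theta=\frac{\beta}{10\kappa^2}.$$

A smooth map $H:X\to W$ is *$\rho$-admissible* if $H(0)=0$ and $DH(x)\in\mathbf A'$ for $x\in C\cap\rho B$. Such a map is $\kappa$-Lipschitz on $C\cap\rho B$.

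**Lemma 2.1.2** *Let $H$ be $\rho$-admissible.*

*(i) There is a smooth map $R:X\times W\to X$ such that $R(x,w)$ lies in the ball $x+\kappa|w-H(x)|B$, and $H(R(x,w))=w$ whenever this ball is contained in $C\cap\rho B$.*

*(ii) If $0<a_0<b_0$ and $2\kappa^2b_0<\rho$, there is a smooth path $\gamma:[0,1]\to H^{-1}(0)$ such that, for all $t$,*

$$a_0=|\gamma(0)|\le|\gamma(t)|\le|\gamma(1)|=b_0,\qquad\gamma(t)+\kappa^{-1}|\gamma(t)|B\subseteq C .$$

*Proof.* For (i), let $R(x,w)=\xi(1)$, where $\dot\xi=M(DH(\xi))(w-H(x))$ and $\xi(0)=x$. The speed of $\xi$ is at most $\kappa|w-H(x)|$, and $\frac{d}{dt}H(\xi)=w-H(x)$ while $\xi\in C\cap\rho B$.

For (ii), it suffices to find a smooth path in $H^{-1}(0)$ that starts at $0$, reaches the sphere of radius $b_0$, and satisfies the stated inclusion. We then stop it at its first visit to that sphere, and discard the part before its last visit to the sphere of radius $a_0$.

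If $C\ne X$, solve $\dot\gamma=u(DH(\gamma))$ with $\gamma(0)=0$. The set $\{v:v+B\subseteq C\}$ is closed and convex, so $\gamma(t)+tB\subseteq C$. Since $0\notin\operatorname{Int}C$, we get $t\le|\gamma(t)|\le\kappa t$. Also, $H(\gamma(t))=0$ as long as $\gamma$ stays in $\rho B$. This is the required path.

If $C=X$, then $H^{-1}(0)\cap\operatorname{Int}(\rho B)$ is a smooth $d$-manifold without boundary. Let $N$ be its component through $0$, and suppose that $N\subseteq b_0B$. Then $N$ is compact. By (i), $R(\cdot,0)$ maps the connected set $b_0B$ into $N$ and fixes $N$ pointwise. So $N$ is a retract of a ball. This is impossible, since $H_d(N;\mathbb Z_2)\neq0$ and $d\ge1$. Hence $N$ contains a smooth path from $0$ to a point outside $b_0B$. $\square$

### 2.2 The Separation Theorem

For $0<a\le b$, define the compact set

$$Q(a,b)=\{x\in X:\ a\le|x|\le b,\ \ x+c|x|B\subseteq C\}.$$

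We use the standard properties of the Brouwer degree, cf. [5].

**Theorem 2.2.1** *Let $0<a\le b$, $5\kappa^2b\le\rho$ and $\tau>0$, and let $H$ be $\rho$-admissible. Put $Q=Q(a/4,4b)$. Let $f:Q\to W$, $g:Q\to X$ and $\sigma:Q\to\mathbb R$ be continuous, with*

$$|f(x)-H(x)|\le2\theta|x|,\qquad|g(x)-x|\le4\theta|x| .$$

*At the points where $|f(x)|\le\tau$, assume that $\sigma(x)<0$ if $|x|\le3a/4$, and $\sigma(x)>0$ if $|x|\ge3b/2$. Then the set*

$$g\big(\{x\in Q:\ |f(x)|\le\tau,\ \sigma(x)=0\}\big)$$

*is not contained in a finite (possibly empty) union of affine subspaces of dimension at most $d-2$.*

*Proof.* Suppose it is contained in such a union $\Pi$. Define $\Phi(x)=R(g(x),f(x))$. For $x\in Q$ the ball $x+\beta|x|B$ lies in $C\cap\rho B$ and contains $g(x)$, so $|f(x)-H(g(x))|\le6\kappa\theta|x|$. Since $4\theta+6\kappa^2\theta\le\beta$, Lemma 2.1.2(i) gives

$$|\Phi(x)-x|\le\beta|x|,\qquad H(\Phi(x))=f(x). \tag{2.2.1}$$

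Take $\gamma$ from Lemma 2.1.2(ii), with $a_0=a/2$ and $b_0=2b$. Let $\Omega=\operatorname{Int}Q$. We claim that

$$|x-\gamma(t)|\le2\beta|x|\quad\Longrightarrow\quad \tfrac89|\gamma(t)|\le|x|\le\tfrac87|\gamma(t)|\ \text{ and }\ x\in\Omega. \tag{2.2.2}$$

The inequalities follow from $2\beta\le1/8$, and they give $a/4<|x|<4b$. Moreover, $C$ contains the ball about $x$ of radius $4c|\gamma(t)|-2\beta|x|\ge3c|x|$. So $x\in\Omega$.

The set $R(\Pi\times W)-\gamma([0,1])$ is a finite union of smooth images of manifolds of dimension at most $(d-2)+\dim W+1=\dim X-1$. It therefore has measure zero. Choose $v$ outside it, so small that $|v|\le\beta a/4$ and that the path $p(t)=\gamma(t)+v$ satisfies $|H(p(t))|\le\tau$. This path avoids $R(\Pi\times W)$.

The hypothesis of (2.2.2) holds for $x=p(t)$. By (2.2.1), it also holds for each $x\in Q$ such that $p(t)$ lies on the segment from $x$ to $\Phi(x)$. The linear homotopy to the identity therefore gives $\deg(\Phi,\Omega,p(t))=1$.

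Suppose that $\Phi(x)=p(t)$. Then $|f(x)|=|H(p(t))|\le\tau$. If $\sigma(x)$ were zero, we would have $g(x)\in\Pi$, and hence $p(t)\in R(\Pi\times W)$. So $\sigma(x)\ne0$. Let $\Omega_-=\{x\in\Omega:\sigma(x)<0\}$. We have shown that $p$ avoids $\Phi(\partial\Omega_-)$, so $\deg(\Phi,\Omega_-,p(t))$ does not depend on $t$.

By (2.2.2), all solutions of $\Phi(x)=p(0)$ satisfy $|x|\le4a/7$. They lie in $\Omega_-$, so this degree is $1$ at $t=0$. All solutions of $\Phi(x)=p(1)$ satisfy $|x|\ge16b/9$. None lies in $\Omega_-$, so the degree is $0$ at $t=1$. This is a contradiction. $\square$

## 3 Regular Set-Valued Maps

*In this section $Y$ is one more Euclidean space. We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. We write $\mathcal H^q$ for Hausdorff outer measure, normalized to agree with Lebesgue measure on $\mathbb R^q$. Both are monotone on subsets of a Euclidean space.*

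### 3.1 Regular Maps

Following [15], a set-valued map $G$ from a compact set $K$ to a Euclidean space is *regular* if its graph $\operatorname{Gr}G$ is compact and there are continuous maps $G_j$ on $K$ such that

$$\sup_{x\in K}\operatorname{dist}\big((x,G_j(x)),\operatorname{Gr}G\big)\to0 .$$

We call $\{G_j\}$ an *approximating sequence*. The limit condition means that, for any $x_j\in K$, every subsequence of $(x_j,G_j(x_j))$ has a further subsequence converging to a point of $\operatorname{Gr}G$.

This description shows that regular maps have nonempty values. It also shows that regularity is preserved by restriction to compact subsets, by Cartesian products, and by passage to $x\mapsto\{\Psi(x,v):v\in G(x)\}$ with $\Psi$ continuous.

### 3.2 Thick Sets

The *multiplicity* of a finite family of sets is the largest number of its members that have a common point.

**Definition 3.2.1** A set $U\subseteq X\times Y$ is *small* if $|x-x'|\le\theta|x|$ for all $(x,y),(x',y')\in U$. For $q\ge0$, a compact set $P\subseteq X\times Y$ is *$q$-thick* if every finite cover of $P$ by small relatively open sets has multiplicity at least $q+1$. In particular, thick sets are nonempty. $\square$

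The next two facts are standard, cf. [6, 8].

**Fact 3.2.2** *Let $P$ be $q$-thick, let $\Psi:P\to\mathbb R^N$ be continuous, and let $\ell>0$. Assume that $\Psi^{-1}(U)$ is small whenever $\operatorname{diam}U\le\ell$. Then $\dim\Psi(P)\ge q$ and, if $q\ge1$,*

$$\mathcal H^q(\Psi(P))\ge\binom Nq^{-1}\Big(\frac{\ell}{2\sqrt N}\Big)^q .$$

*Proof.* The compact set $S=\Psi(P)$ has no finite open cover of mesh at most $\ell$ and multiplicity at most $q$. So $\dim S\ge q$.

Put $s=\ell/(2\sqrt N)$, and suppose that the measure bound fails. Then the measures of the projections of $S$ on the coordinate $q$-planes have sum less than $s^q$. Averaging over translations in $[0,s[^N$, we find a translate of $S$ none of whose points has $q$ coordinates in $s\mathbb Z$.

In the cubical grid of side $s$, this translate meets only open faces of codimension $0,\dots,q-1$. It is covered by the open stars of the barycenters of these faces in the barycentric subdivision. The stars have diameter at most $\ell$, and those of distinct faces of equal dimension are disjoint. So the cover has multiplicity at most $q$, a contradiction. $\square$

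**Fact 3.2.3** *Let $E\subseteq Y$ be compact, let $\pi:Y\to\mathbb R^k$ be linear with $\|\pi\|\le1$, and let $\bar z\in\mathbb R^k$ and $\eta>0$. Assume that every continuous $\psi:Y\to\mathbb R^k$ with $\sup|\psi-\pi|\le\eta$ takes the value $\bar z$ on $E$. Then $\dim E\ge k$, and $\mathcal H^k(E)$ is at least the volume of a ball of radius $\eta$ in $\mathbb R^k$.*

*Proof.* For $k=0$ this only says that $E\neq\emptyset$. Let $k\ge1$. Taking $\psi-\pi$ constant shows that $\pi(E)\supseteq\bar z+\eta B$, which gives the measure bound.

If $\dim E<k$, every continuous map $E\to\mathbb R^k$ is a uniform limit of continuous maps omitting $\bar z$ ([8], Theorem VI.1). Approximate $\pi|_E$ within $\eta$ in this way, and extend the difference to a continuous map $Y\to\eta B$. This contradicts the hypothesis. $\square$

### 3.3 Zero Sets

Let $G$ be a regular map from $C\cap\rho B$ to $W\times Y$. For $0<a\le b\le\rho$, consider the compact set

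$$\Gamma(a,b)=\{(x,y):\ x\in Q(a,b),\ (0,y)\in G(x)\}.$$

A *splitting* of $\Gamma(a,b)$ is a pair of closed sets $E_-\supseteq\Gamma(a,a)$ and $E_+\supseteq\Gamma(b,b)$ whose union is $\Gamma(a,b)$.

**Theorem 3.3.1** *Let $0<a\le b$ and $5\kappa^2b\le\rho$. Assume that some $\rho$-admissible map $H$ satisfies*

$$|w-H(x)|\le\theta|x|\quad\text{for }x\in Q(a/4,4b),\ (w,y)\in G(x). \tag{3.3.1}$$

*Then*

*(i) $E_-\cap E_+$ is $(d-1)$-thick for every splitting of $\Gamma(a,b)$;*

*(ii) if $b=2a$, the set $\Gamma(a,b)$ is $d$-thick.*

*Proof.* Let $P=E_-\cap E_+$. Suppose that $P$ has a finite cover of multiplicity at most $d-1$ by nonempty, small, relatively open sets $U_i$. (The cover is empty if $P$ is.) We construct maps that contradict Theorem 2.2.1.

With $\operatorname{dist}(z,\emptyset)=\infty$, define open sets

$$\hat U_i=\big\{z\in X\times Y:\ \operatorname{dist}(z,U_i)<\min(\theta a,\operatorname{dist}(z,P\setminus U_i))\big\}\supseteq U_i .$$

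If $z\in\hat U_i$, every point of $P$ nearest to $z$ lies in $U_i$. So the $\hat U_i$ also have multiplicity at most $d-1$. Choose continuous functions $\varphi_i\ge0$ vanishing outside $\hat U_i$, whose sum is at most $1$ and equals $1$ on an open set $O\supseteq P$. Pick $(x^i,y^i)\in U_i$, and put

$$\hat g(x,y)=x+\sum_i\varphi_i(x,y)(x^i-x).$$

If $\varphi_i(x,y)>0$, some $(x',y')\in U_i$ satisfies $|x-x'|<\theta a\le\theta|x'|$. Then $|x^i-x|\le2\theta|x'|\le4\theta|x|$. Thus $|\hat g(x,y)-x|\le4\theta|x|$ everywhere. On $O$, each value of $\hat g$ is a convex combination of at most $d-1$ of the $x^i$. So $\hat g(O)$ lies in a finite union $\Pi$ of affine subspaces of dimension at most $d-2$.

Next put $E'_-=E_-\cup\Gamma(a/4,a)$ and $E'_+=E_+\cup\Gamma(b,4b)$. These compact sets have union $\Gamma'=\Gamma(a/4,4b)$ and intersection $P$. Let

$$\hat\sigma(z)=\min(1,\operatorname{dist}(z,E'_-))-\min(1,\operatorname{dist}(z,E'_+)).$$

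Every point $z=(x,y)$ of $\Gamma'$ satisfies the three implications

$$\hat\sigma(z)=0\Rightarrow z\in O,\qquad|x|\le\tfrac{3a}4\Rightarrow\hat\sigma(z)<0,\qquad|x|\ge\tfrac{3b}2\Rightarrow\hat\sigma(z)>0. \tag{3.3.2}$$

The set of all points satisfying (3.3.2) is open.

Let $(f_j,h_j)$ be an approximating sequence for $G$. For large $j$, (3.3.1) gives $|f_j(x)-H(x)|\le2\theta|x|$ on $Q(a/4,4b)$. Also, for large $j$, the point $(x,h_j(x))$ satisfies (3.3.2) whenever $x\in Q(a/4,4b)$ and $|f_j(x)|\le1/j$. Otherwise a subsequence of points violating (3.3.2) would converge to a point of $\Gamma'$.

Fix such a $j$, and take

$$f=f_j,\qquad g(x)=\hat g(x,h_j(x)),\qquad\sigma(x)=\hat\sigma(x,h_j(x)),\qquad\tau=1/j .$$

The hypotheses of Theorem 2.2.1 hold, but $g$ maps $\{|f|\le\tau,\ \sigma=0\}$ into $\Pi$. This contradiction proves (i).

For (ii), suppose that $\Gamma=\Gamma(a,2a)$ has a finite cover of multiplicity at most $d$ by small relatively open sets. Call a member *inner* if it meets $\Gamma(a,a)$, and *outer* otherwise. Inner members do not meet $\Gamma(2a,2a)$. Let $\psi_-$ and $\psi_+$ be the sums of the functions $\min(1,\operatorname{dist}(\cdot,\Gamma\setminus U))$ over the inner and the outer members $U$, respectively.

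The sets $E_-=\{\psi_-\ge\psi_+\}$ and $E_+=\{\psi_+\ge\psi_-\}$ form a splitting of $\Gamma$. Each point of $E_-\cap E_+$ lies in both an inner and an outer member. So the inner members cover $E_-\cap E_+$ with multiplicity at most $d-1$, contradicting (i). $\square$

## 4 Multidifferentiable Maps

*In §§4.1, 4.2 and 4.4, $C_i$ is a closed convex cone spanning $X_i$, and $\mathbf D_i$ is a nonempty compact subset of $L(X_i,Y)$, for $i=1,2$. We write $X=X_1\times X_2$, $C=C_1\times C_2$ and $d=\dim X-\dim Y$. General base points and cones reduce to this case by translation and by restriction to the spans.*

### 4.1 Multidifferentials and Separators

We recall Definition 4.1.1 of [15]. The relation $\mathbf D_i\in MD_{C_i}(F_i;0,0)$ means the following. For every neighborhood $\mathbf D_i'$ of $\mathbf D_i$ there are $\rho>0$ and a function $\Theta\ge0$ with $\Theta(s)\to0$ as $s\downarrow0$, such that for every $\varepsilon>0$ one can find

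- a regular map $f_i$ on $C_i\cap\rho B$ with $\operatorname{Gr}f_i\subseteq\operatorname{Gr}F_i$, and
- a map $H_i$ of class $C^1$ near $C_i\cap\rho B$, with $H_i(0)=0$ and $DH_i\in\mathbf D_i'$ on $C_i\cap\rho B$,

for which $|y-H_i(x_i)|\le\varepsilon+\Theta(|x_i|)|x_i|$ whenever $y\in f_i(x_i)$. If this holds for $i=1,2$, we call the pair $(F_1,F_2)$ *compatible*.

**Fact 4.1.1** *Let $(F_1,F_2)$ be compatible. Given neighborhoods $\mathbf D_i'$ and $\delta\in\,]0,1]$, there is $\rho>0$ such that, for every $a>0$, the maps above can be chosen with $H_i$ smooth on $X_i$ and*

$$|y-H_i(x_i)|\le\delta(a+|x_i|)\quad\text{for }x_i\in C_i\cap\rho B,\ y\in f_i(x_i). \tag{4.1.1}$$

*Proof.* Apply the definition to compact neighborhoods contained in $\operatorname{Int}\mathbf D_i'$. Shrink $\rho$ until $\Theta\le\delta$, and take $\varepsilon=\delta a/2$. Approximate $H_i$ in the $C^1$ norm on $C_i\cap\rho B$ by a smooth map, and subtract its value at $0$. $\square$

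We always take the $\mathbf D_i'$ compact, and let $L$ bound the norms of their members. Then (4.1.1) implies

$$|y|\le(L+1)|x_2|+a\quad\text{for }y\in f_2(x_2). \tag{4.1.2}$$

Define

$$H(x)=H_1(x_1)-H_2(x_2),\qquad G(x)=\{(y_1-y_2,\,y_2):\ y_i\in f_i(x_i)\}. \tag{4.1.3}$$

The map $G$ is regular on $C\cap\rho B$, and $(0,y)\in G(x)$ if and only if $y\in f_1(x_1)\cap f_2(x_2)$.

Suppose that (1.1) holds and $d\ge1$. Then §§2 and 3 apply with $W=Y$ and with $\mathbf A$ the set of maps $Ax=D_1x_1-D_2x_2$, $D_i\in\mathbf D_i$. We take the $\mathbf D_i'$ so small that the corresponding maps $A$ lie in $\mathbf A'$. Then $H$ is $\rho$-admissible. For $|x|\ge a/4$ and $(w,y)\in G(x)$ we have $|w-H(x)|\le10\delta|x|$. Hence:

$(*)$ *If $\delta\le\theta/10$ and $5\kappa^2b\le\rho$, then Theorem 3.3.1 applies to the maps (4.1.3), for every $a\in\,]0,b]$.*

Notice that $G$ and $H$ depend on $a$, but $\rho$ does not.

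A closed subset $\Sigma$ of a closed convex cone $K$ is a *separator* of $K$ if, for every $b>0$, there is $a>0$ such that every path in $K$ from $aB$ to $\{|x|\ge b\}$ meets $\Sigma$. This is Definition 2.2.3 of [15].

**Fact 4.1.2** *Let $\Sigma$ be a separator of $K$, and let $b>0$. For all small $a>0$ there are closed sets $K_-\supseteq K\cap aB$ and $K_+\supseteq K\cap\{|x|\ge b\}$ with union $K$ and intersection $\Sigma$.*

*Proof.* The components of $K\setminus\Sigma$ are relatively open and path-connected. Let $K_-$ be the union of $\Sigma$ and the components that meet $aB$. Let $K_+$ be the union of $\Sigma$ and the other components. $\square$

### 4.2 The Coincidence Theorem

Recall that $Z=\{x\in C:F_1(x_1)\cap F_2(x_2)\ne\emptyset\}$.

**Theorem 4.2.1** *The following conditions on $C_1,C_2,\mathbf D_1,\mathbf D_2$ are equivalent.*

*(i) The transversality condition (1.1) holds, and $d\ge1$.*

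*(ii) For every compatible pair, $0$ is an accumulation point of $Z$.*

*(iii) We have $d\ge1$, and there is $c_0>0$ with the following property. For every compatible pair there is $r_0>0$ such that, for $0<r\le r_0$ and every separator $\Sigma$ of $C$,*

$$\dim(Z\cap rB)\ge d,\qquad\mathcal H^d(Z\cap rB)\ge c_0r^d,\qquad\dim\big((Z\cap\Sigma\cap rB)\setminus\{0\}\big)\ge d-1 .$$

*Proof.* Assume (i). Use $(*)$ with $\delta=\theta/10$ and $b=r\le\rho/(5\kappa^2)$. The projection $(x,y)\mapsto x$ sends $\Gamma(a,b)$ into $(Z\cap rB)\setminus\{0\}$. It satisfies the hypothesis of Fact 3.2.2 with $\ell=\theta a$. Taking $a=r/2$ and using Theorem 3.3.1(ii), we get the first two inequalities, with $c_0$ depending only on $\theta$ and the dimensions.

For the third, choose $a\le b$ and $K_\pm$ by applying Fact 4.1.2 to $\Sigma\subseteq C$. The sets $E_\pm=\{(x,y)\in\Gamma(a,b):x\in K_\pm\}$ form a splitting. Their intersection is $(d-1)$-thick and projects into $\Sigma$. Fact 3.2.2 completes the proof of (iii).

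Clearly (iii) implies (ii). Finally, suppose that (i) fails. If $D_1C_1-D_2C_2\ne Y$ for some pair, this convex cone lies in a half-space $\{\langle\zeta,\cdot\rangle\ge0\}$ with $|\zeta|=1$. The maps

$$F_1(x_1)=D_1x_1+|x_1|^2\zeta,\qquad F_2(x_2)=D_2x_2-|x_2|^2\zeta$$

are compatible, and $\langle\zeta,F_1(x_1)-F_2(x_2)\rangle\ge|x|^2$ on $C$. So $Z=\{0\}$. If (1.1) holds and $d\le0$, every $A\in\mathbf A$ is bijective, and the linear maps $F_i=D_i$ give $Z=\{0\}$. In both cases (ii) fails. $\square$

For linear maps satisfying (i), $Z$ is a convex cone of dimension $d$. A separator made of $0$ and a sequence of concentric spheres shrinking to $0$ meets it in dimension $d-1$. So the dimensions in (iii) are optimal.

**Example 4.2.2** The theorem fails for approximate generalized differential quotients. For a compact set $\Lambda$ to be such a quotient of $F$ at $(0,0)$, it suffices that some regular map $T$ on $B$, with values in $\Lambda$, satisfy $T(x)x\subseteq F(x)$, cf. [11], Definition 2.2.

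Let $n\ge3$, let $\Lambda$ be the unit sphere of $\mathbb R^n\cong L(\mathbb R^n,\mathbb R)$, and fix $e\in\Lambda$. Let $N$ be the ray $\{-te:t\ge0\}$. Put $T(x)=\Lambda$ on $N$, and $T(x)=\{x/|x|\}$ elsewhere. On $B$, the vector fields

$$x+2\max\big(0,\,1-j\operatorname{dist}(x,N)\big)e$$

do not vanish, and their normalizations form an approximating sequence for $T$. So $\Lambda$ is a quotient of $F_1(x)=T(x)x$, and all its members are surjective. With $C_1=\mathbb R^n$, $X_2=\{0\}$ and $F_2=0$ we have $d=n-1$, but $Z$ is the ray $N$. $\square$

### 4.3 Positive Combinations of Minors

Condition (H4) requires a separate result on Lipschitz maps. The zero fiber may be exceptional for Sard's theorem and the coarea formula, and the proof has to control that particular fiber. For a map $K$ into $\mathbb R^N$ and $\alpha\subseteq\{1,\dots,N\}$, we write $K_\alpha$ for the corresponding components.

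**Lemma 4.3.1** *Let $m,d\ge1$, and let $B$ be the unit ball of $\mathbb R^{m+d}$. Let $H:B\to\mathbb R^m$ and $K:B\to\mathbb R^N$ be Lipschitz, with $H(0)=0$. For $|\alpha|=d$, put $\Psi_\alpha=(H,K_\alpha)$. Assume that, for some constants $\omega_\alpha$,*

$$\mathcal J:=\sum_\alpha\omega_\alpha\det D\Psi_\alpha\ge1\quad\text{almost everywhere.}$$

*Then there are $\alpha$ with $\omega_\alpha\ne0$, $t\in\,]0,1[$ and $\bar z\in\mathbb R^d$ such that $\deg(\Psi_\alpha,\operatorname{Int}(tB),(0,\bar z))$ is defined and nonzero.*

*Proof.* Let $V$ be a smooth vector field on $\mathbb R^m\times\mathbb R^d$. For smooth $\Psi$, Piola's identity reads

$$\operatorname{div}\big(\operatorname{adj}(D\Psi)V(\Psi)\big)=(\operatorname{div}V)(\Psi)\det D\Psi .$$

Mollifying $\Psi_\alpha$ and integrating by parts, we obtain

$$\Big|\int\psi\,(\operatorname{div}V)(\Psi_\alpha)\det D\Psi_\alpha\Big|\le\kappa_1\int|\nabla\psi|\,|V(\Psi_\alpha)| \tag{4.3.1}$$

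for Lipschitz $\psi$ compactly supported in $\operatorname{Int}B$. Here $\kappa_1$ does not depend on $\psi$ or $V$. Letting radial cutoffs $\psi$ tend to the indicator function of $tB$ gives

$$\Big|\int_{tB}(\operatorname{div}V)(\Psi_\alpha)\det D\Psi_\alpha\Big|\le\kappa_1\int_{\partial(tB)}|V(\Psi_\alpha)| . \tag{4.3.2}$$

Fix a smooth $\phi\ge0$ on $\mathbb R^m$ that vanishes for $|w|\ge1$ and is positive for $|w|\le1/2$. Put $\phi_\eta(w)=\eta^{-m}\phi(w/\eta)$, and let $\nu_\eta$ be the measure $\phi_\eta(H)\mathcal J\,dx$.

We first bound $\nu_\eta$ from both sides. The field $V(w,z)=(-\eta^{-1}\phi_\eta(w)w,\,0)$ satisfies $\operatorname{div}V=\partial_\eta\phi_\eta$ and $|V|\le\phi_\eta$. Since $\mathcal J\ge1$, (4.3.1) gives a constant $\kappa_2>0$ with

$$\Big|\frac{d}{d\eta}\int\psi\,d\nu_\eta\Big|\le\kappa_2\int|\nabla\psi|\,d\nu_\eta .$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $]-\infty,1/8]$ and to $0$ on $[1/4,\infty[$. For $0<\eta\le\eta_0=1/(16\kappa_2)$, consider

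$$\int\chi(|x|+\kappa_2\eta)\,d\nu_\eta\qquad\text{and}\qquad\int\chi\big(|x|-\tfrac12-\kappa_2\eta\big)\,d\nu_\eta .$$

By the last inequality, the first integral is nonincreasing in $\eta$ and the second is nondecreasing. The first is positive at $\eta_0$, because $H(0)=0$. Hence there is $\kappa_3>0$ such that

$$\nu_\eta(\tfrac14B)\ge\kappa_3^{-1},\qquad\nu_\eta(\tfrac58B)\le\kappa_3\qquad(0<\eta\le\eta_0). \tag{4.3.3}$$

Next we choose $t$. Let $P=H^{-1}(0)\cap\frac12B$, and let $\ell>0$ be a Lipschitz constant for $H$. For small $\eta$, a ball of radius $\eta/(2\ell)$ centered on $P$ has $\nu_\eta$-measure at least a fixed multiple of $\eta^d$. By (4.3.3), an $(\eta/\ell)$-separated subset of $P$ has $O(\eta^{-d})$ points. So $\mathcal H^d(P)<\infty$, and $\mathcal H^d(P\cap\partial(tB))=0$ for all but countably many $t$. By (4.3.3) and Fatou's lemma, we can choose such a $t\in\,]1/4,1/2[$ and a sequence $\eta_j\downarrow0$ with

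$$T:=\sup_j\int_{\partial(tB)}\phi_{\eta_j}(H)<\infty .$$

Suppose that the conclusion fails for this $t$. Fix $\varepsilon>0$ and $\alpha$ with $\omega_\alpha\ne0$. The set $K_\alpha(P\cap\partial(tB))\subseteq\mathbb R^d$ is compact and has measure zero. Choose a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ near it and has compact support of measure at most $\varepsilon$.

Let $v$ be the gradient of the Newtonian potential of $\zeta$, normalized so that $\operatorname{div}v=\zeta$. The field $v$ is smooth. Its convolution kernel is bounded by a multiple of $|z|^{1-d}$, so $|v|\le\kappa_4\varepsilon^{1/d}$, where $\kappa_4$ depends only on $d$. Applying (4.3.2) to $V=(0,\phi_{\eta_j}(w)v(z))$, we get

$$\Big|\int_{tB}\phi_{\eta_j}(H)\,\zeta(K_\alpha)\det D\Psi_\alpha\Big|\le\kappa_1\kappa_4T\varepsilon^{1/d}. \tag{4.3.4}$$

The closed set $\{0\}\times\operatorname{supp}(1-\zeta)$ is disjoint from the compact set $\Psi_\alpha(\partial(tB))$. For large $j$ the same is therefore true of $\eta_jB\times\operatorname{supp}(1-\zeta)$. At a point $(w,z)$ of this last set, the degree of $\Psi_\alpha$ equals its degree at $(0,z)$, which is zero. The integral formula for the degree, which extends to Lipschitz maps by mollification, gives

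$$\int_{tB}\phi_{\eta_j}(H)\,(1-\zeta(K_\alpha))\det D\Psi_\alpha=0. \tag{4.3.5}$$

Combining (4.3.4) and (4.3.5), we find that $\nu_{\eta_j}(tB)\le\kappa_1\kappa_4T\varepsilon^{1/d}\sum|\omega_\alpha|$ for large $j$. For small $\varepsilon$ this contradicts (4.3.3). $\square$

### 4.4 The Transversal Intersection Theorem

Let $m=\dim Y$, and fix orthonormal coordinates. For $k\ge1$, let $\tau_k(D_1,D_2)$ be the vector of those minors of order $m+k$ of

$$\begin{pmatrix}D_1&-D_2\\0&D_2\end{pmatrix} \tag{4.4.1}$$

that use all of the first $m$ rows. It is the zero vector if there are no such minors.

For a transversal pair, the first $m$ rows are independent and their kernel meets $\operatorname{Int}C$. The rank of (4.4.1) is then $m+\dim(D_1C_1\cap D_2C_2)$. So $\tau_k(D_1,D_2)\ne0$ exactly when $\dim(D_1C_1\cap D_2C_2)\ge k$.

Given a separator $C_2^*$ of $C_2$, write

$$\begin{aligned}S(r)&=F_1(C_1\cap rB)\cap F_2(C_2\cap rB)\cap rB,\\ S^*(r)&=F_1(C_1\cap rB)\cap F_2(C_2^*\cap rB)\cap(rB\setminus\{0\}).\end{aligned}$$

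**Theorem 4.4.1** *Assume (1.1), let $(F_1,F_2)$ be compatible, and let $k\ge1$. Assume one of the following conditions.*

*(H1) There are a linear map $\mu:Y\to\mathbb R^k$ and a vector $e\ne0$ such that $e\in\operatorname{Int}\mu(D_1C_1\cap D_2C_2)$ for all $(D_1,D_2)\in\mathbf D_1\times\mathbf D_2$.*

*(H2) $k=d$, and every member of $\operatorname{conv}\mathbf D_1$ and of $\operatorname{conv}\mathbf D_2$ is injective.*

*(H3) $k=d$, and each $F_i|_{C_i}$ has a closed graph and has disjoint values at distinct points.*

*(H4) $0\notin\operatorname{conv}\tau_k(\mathbf D_1\times\mathbf D_2)$.*

*Then there is $c_0>0$ such that, for all small $r>0$:*

*(a) $\dim S(r)\ge k$;*

*(b) under (H1), (H2) or (H4), $\mathcal H^k(S(r))\ge c_0r^k$;*

*(c) under (H1), (H2) or (H3), $\dim S^*(r)\ge k-1$ for every separator $C_2^*$ of $C_2$.*

For $k=1$, (1.1) and (H1) amount to strong transversality, and (c) says that $S^*(r)\ne\emptyset$. This is Theorem 4.3.3 of [15].

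*Proof.* In the first three cases we take $b=r/(L+2)$ and $a\le b$. By (4.1.2), the compact set

$$E=f_1(C_1\cap bB)\cap f_2(C_2\cap bB)$$

is contained in $S(r)$. We will use the following observation.

$(\#)$ *Suppose that $|y|\ge\eta$ on $\Gamma(b,b)$, where $\eta>0$ does not depend on $a$. Then, for small $a$, there is a splitting of $\Gamma(a,b)$ such that $x_2\in C_2^*$ on $E_-\cap E_+$.*

Indeed, if $a\le\eta/2$, then (4.1.2) gives $|x_2|\ge b':=\eta/(2L+2)$ on $\Gamma(b,b)$. Apply Fact 4.1.2 to $C_2^*\subseteq C_2$ and $b'$, and let $E_\pm$ be the subsets of $\Gamma(a,b)$ where $x_2\in K_\pm$. How small $a$ must be depends only on $\eta$, $b$, $L$ and $C_2^*$.

*Case (H2).* Shrink the $\mathbf D_i'$ so that $|Dv|\ge\lambda|v|$ for all $D\in\operatorname{conv}\mathbf D_i'$, with $0<\lambda\le1$. Integration along segments gives $|H_i(x_i)-H_i(x_i')|\ge\lambda|x_i-x_i'|$ on $C_i\cap\rho B$. Use $(*)$ with $\delta=\lambda\theta/32$. For $(x,y),(x',y')\in\Gamma(a,b)$, (4.1.1) yields

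$$\lambda|x_i-x_i'|\le|y-y'|+\delta(4|x|+|x-x'|),\qquad\lambda|x_i|\le|y|+2\delta|x| .$$

Summing over $i$, we obtain

$$|x-x'|\le\frac4\lambda|y-y'|+\frac\theta2|x|,\qquad|y|\ge\frac\lambda4|x| .$$

By the first inequality, the map $(x,y)\mapsto y$ satisfies the hypothesis of Fact 3.2.2 with $\ell=\lambda\theta a/8$. With $a=b/2$, Theorem 3.3.1(ii) gives (a) and (b). By the second inequality, $y\ne0$ on $\Gamma(a,b)$ and $(\#)$ applies. So Theorem 3.3.1(i) gives (c).

*Case (H3).* Use $(*)$ with $\delta=\theta/10$. The map $(x,y)\mapsto y$ is injective on the compact set $\Gamma(a,b)$. Its inverse is uniformly continuous, so Fact 3.2.2 applies with some $\ell>0$. This gives (a), as before.

Letting $a\downarrow0$ in (4.1.1) at $x_i=0$ shows that $0\in F_i(0)$. Hence $0\notin F_i(x_i)$ for $x_i\in C_i\setminus\{0\}$. It follows that $y\ne0$ on $\Gamma(a,b)$, and also on the compact set

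$$\{(x,y):\ x\in C,\ |x|=b,\ |y|\le r,\ y\in F_1(x_1)\cap F_2(x_2)\}.$$

This set contains $\Gamma(b,b)$ and does not depend on $a$. So $(\#)$ applies, and (c) follows.

*Case (H1).* We may assume that $\|\mu\|\le1$ and that $e$ is the first unit vector. Note that $k\le d$. We add a variable, writing $\xi=(x,s)\in\tilde C=C\times[0,\infty[$, and consider the maps

$$\tilde A(x,s)=(D_1x_1-D_2x_2,\ \mu D_2x_2-se).$$

They send $\tilde C$ onto $Y\times\mathbb R^k$. Indeed, (1.1) lets us prescribe the first component, and (H1) gives $\{0\}\times\mathbb R^k\subseteq\tilde A\tilde C$. Thus §§2 and 3 apply, with $d-k+1$ in place of $d$. In this case $\kappa,c,\theta$ denote the constants of the enlarged system, and the $\mathbf D_i'$ are chosen for that system.

Take $\delta=\theta/20$. For a continuous $\psi:Y\to\mathbb R^k$ with $\sup|\psi-\mu|\le\delta a$, put

$$\begin{aligned}\tilde H(\xi)&=(H(x),\ \mu H_2(x_2)-se),\\ \tilde G(\xi)&=\big\{\big((w,\psi(y)-se),\,y\big):(w,y)\in G(x)\big\}.\end{aligned}$$

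For $|\xi|\ge a/4$, the error in (3.3.1) is at most $\delta(4a+3|x|)\le19\delta|\xi|$. So Theorem 3.3.1 applies for small $r$. On the corresponding set $\tilde\Gamma(a,b)$ we have

$$y\in E,\qquad\psi(y)=se,\qquad s\ge c|\xi|,\qquad|y|\ge s-\delta a\ge c|\xi|/2. \tag{4.4.2}$$

First take $a=cb$. The subsets $\{s\le a\}$ and $\{s\ge a\}$ form a splitting, so they meet. Thus every such $\psi$ takes the value $ae$ on $E$, and Fact 3.2.3 gives (a) and (b).

Next, the argument for $(\#)$ applies to $\tilde\Gamma$ with $\eta=cb/2$, and it yields an $a$ independent of $\psi$. Write $\mu=(\mu_1,\mu')$ and take $\psi=(\mu_1,\psi')$. By Theorem 3.3.1(i) and (4.4.2), every continuous $\psi':Y\to\mathbb R^{k-1}$ within $\delta a$ of $\mu'$ vanishes somewhere on the compact set

$$f_1(C_1\cap bB)\cap f_2(C_2^*\cap bB)\cap\{|y|\ge ca/2\}\subseteq S^*(r).$$

Fact 3.2.3 gives (c).

*Case (H4).* Here necessarily $k\le\min(d,m)$. Up to sign, the components of $\tau_k(D_1,D_2)$ are the determinants of the maps

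$$x\mapsto\big(D_1x_1-D_2x_2,\ (D_2x_2)_I,\ x_J\big),\qquad|I|=k,\quad|J|=d-k .$$

By convex separation, we may shrink the $\mathbf D_i'$ so that a fixed linear combination of these determinants is at least $1$ on $\mathbf D_1'\times\mathbf D_2'$.

If the conclusion fails, there is a sequence $r_j\to0$ along which either $\dim S(r_j)<k$ or $r_j^{-k}\mathcal H^k(S(r_j))\to0$. Put $b_j=r_j/(2L+3)$ and $s_j=b_j/\kappa$. After passing to a subsequence, we can apply Fact 4.1.1 with $\delta=1/j$, $a=b_j$ and $\rho>2\kappa^2b_j$. Call the resulting maps $H_i^j$, $H^j$ and $G^j$.

Lemma 2.1.2(ii) provides $p_j$ with $H^j(p_j)=0$, $|p_j|=b_j$ and $p_j+s_jB\subseteq C$. For $\xi\in B$ and $x=p_j+s_j\xi$, define

$$\Phi_j(\xi)=s_j^{-1}\big(H^j(x),H_2^j(x_2)\big),\qquad\hat G_j(\xi)=s_j^{-1}G^j(x).$$

The values of $\hat G_j(\xi)$ lie within $9\kappa/j$ of $\Phi_j(\xi)$. The $\Phi_j$ are uniformly bounded and uniformly Lipschitz. So we may assume that they converge uniformly to a Lipschitz map $(\bar H,\bar K)$, and then $\bar H(0)=0$.

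Jacobian minors converge weakly-$*$ in $L^\infty$ under uniform convergence with bounded Lipschitz constants, cf. [2]. Hence Lemma 4.3.1 applies to $\bar H$ and the map $\xi\mapsto(\bar K(\xi),\xi)$. We obtain $I$, $J$ and $t$, with $|I|=k$, such that $\Psi(\xi)=(\bar H(\xi),\bar K_I(\xi),\xi_J)$ has nonzero degree on $\operatorname{Int}(tB)$ at some point $(0,\bar z,\bar z')$. Choose $\eta>0$ so that every continuous map on $tB$ within $2\eta$ of $\Psi$ takes this value.

Let $j$ be so large that the values of $\hat G_j$ lie within $\eta/2$ of $(\bar H,\bar K)$. Let $E_j$ be the compact set of all $y$ with $(0,y)\in\hat G_j(B)$. By (4.1.2), $s_jE_j\subseteq S(r_j)$.

Let $\psi:Y\to\mathbb R^k$ be continuous with $|\psi(y)-y_I|\le\eta$, and let $(w^l,y^l)$ be an approximating sequence for $\hat G_j$. For large $l$, the map $\xi\mapsto(w^l(\xi),\psi(y^l(\xi)),\xi_J)$ is within $2\eta$ of $\Psi$, so it takes the value $(0,\bar z,\bar z')$. Letting $l\to\infty$, we see that $\bar z\in\psi(E_j)$.

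By Fact 3.2.3, $\dim E_j\ge k$, and $\mathcal H^k(E_j)$ has a positive lower bound independent of $j$. This contradicts the choice of the $r_j$. $\square$

For convex multidifferentials, such as generalized Jacobians, we get an exact criterion for the full dimension $d$.

**Corollary 4.4.2** *Let $\mathbf D_1$ and $\mathbf D_2$ be convex, and let $d\ge1$. Then $\dim S(r)\ge d$ for every compatible pair and all small $r$ if and only if (1.1) holds and all members of $\mathbf D_1$ and $\mathbf D_2$ are injective.*

*Proof.* Sufficiency is case (H2). If (1.1) fails, the maps in the proof of Theorem 4.2.1 give $S(r)=\{0\}$. If (1.1) holds, the linear maps $F_i=D_i$ give $\dim S(r)=d-\dim\ker D_1-\dim\ker D_2$. $\square$

**Example 4.4.3** Condition (H2) can hold without strong transversality. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put

$$A_w(z,h)=z+w\bar z+\bar wh\qquad(w\in\mathbb C).$$

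If $|w|\ne1$, the map $z\mapsto z+w\bar z$ is bijective. If $w=e^{2is}$, its range is $e^{is}\mathbb R$, which contains $\bar w$ only if $w^3=1$. So $A_w$ is surjective when $w^3\ne1$. Its kernel is then spanned by $n(w)=(w^2-\bar w,\ 1-|w|^2)$.

Let $\Delta$ be the triangle whose vertices $w_1,w_2,w_3$ are $-3/2$ times the cube roots of unity. It contains no cube root of unity, and

$$n(w_1)+n(w_2)+n(w_3)+\tfrac{15}4n(0)=0 .$$

So every linear functional annihilates $n(w)$ at some point $w$ of any connected subset of $\Delta$ containing $0,w_1,w_2,w_3$. (Convex families of surjections whose kernels have no common complement go back to Izmailov [9].)

Take $C_i=X_i=\mathbb R^3$, $Y=\mathbb R^3\times\mathbb C$, $\mathbf D_1=\{(\mathrm{id},A_w):w\in\Delta\}$ and $\mathbf D_2=\{(\mathrm{id},0)\}$. Then (1.1) and (H2) hold with $d=1$, but no functional $\mu$ exists.

For a concrete pair of maps, let $w(\cdot)$ be a smooth periodic curve in $\Delta$ through those four points. Near $0$, put

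$$F_1(x)=\big(x,\ A_{w(\log\log(1/|x|))}x\big),\qquad F_1(0)=0,\qquad F_2(x)=(x,0).$$

The distance from $DF_1(x)$ to the convex set $\mathbf D_1$ tends to $0$ with $x$, so mollification shows that the pair is compatible.

No other choice of multidifferentials for these maps is strongly transversal. Otherwise the proof of case (H1) would give $y\in S(r)$ with $\mu(y)$ a fixed positive multiple of $r$, for all small $r$. But $\mu=o(r)$ on $S(r)$ along a sequence of radii at which $\mu$ annihilates $\big(n(w(\log\log(1/r))),0\big)$. $\square$

**Example 4.4.4** Suppose that the spaces are complex, that the members of the $\mathbf D_i$ are complex-linear, and that (1.1) holds. Let $k=\min\dim(D_1C_1\cap D_2C_2)$, and assume $k\ge1$. Consider the complex minors of (4.4.1) of order $(m+k)/2$ that use the whole first block row. Their squared moduli are components of $\tau_k$, and have a positive sum. So (H4) holds, and it continues to hold on neighborhoods of the $\mathbf D_i$.

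Strong transversality can again fail. Take $C_1=Y=\mathbb C^2$, $\mathbf D_1=\{\mathrm{id}\}$, $C_2=\mathbb C$ and $\mathbf D_2=\{z\mapsto zv:|v|=1\}$. Every real linear functional on $\mathbb C^2$ vanishes on some complex line. $\square$

**Example 4.4.5** Conclusion (c) can fail under (H4). Let $C_1=Y=\mathbb R^2$, $F_1=\mathrm{id}$, $\mathbf D_1=\{\mathrm{id}\}$ and $C_2=\{(u,v):|u|\le v\}$. Put $F_2(0)=0$ and

$$F_2(u,v)=\big(2u(1-\cos\log v),\ v\sin\log v\big).$$

On $C_2\setminus\{0\}$ the derivatives of $F_2$ are bounded and have trace at least $2-\sqrt2$. Their closure $\mathbf D_2$ is a multidifferential, as the maps $F_2(u,v+\varepsilon)-F_2(0,\varepsilon)$ show. The entries of $D_2$ are components of $\tau_1$, so (H4) holds with $k=1$. But $F_2$ vanishes on the separator $\{0\}\cup\{(u,v)\in C_2:\log v\in2\pi\mathbb Z\}$. $\square$

### 4.5 The Open Mapping Theorem

Under the hypotheses below, Theorem 4.4.1 of [15] says that the fibers over points near $0$ are nonempty. We can now estimate their size.

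**Theorem 4.5.1** *Let $C$ be a closed convex cone in $X$, let $F:X\to2^Y$, and let $\mathbf D\in MD_C(F;0,0)$. Assume that $DC=Y$ for all $D\in\mathbf D$, and that $d=\dim C-\dim Y\ge1$. Then there is $c_0>0$ such that, for all small $r>0$ and all $y$ with $|y|\le c_0r$, the set*

$$\{x\in C\cap rB:\ y\in F(x)\}$$

*has covering dimension at least $d$ and $\mathcal H^d$-measure at least $c_0r^d$.*

*Proof.* Assume that $C$ spans $X$, and take $W=Y$ and $\mathbf A=\mathbf D$. Choose $f$ and $H$ as in Fact 4.1.1, for the neighborhood $\mathbf A'$, with $\delta=\theta/10$ and $a=r/2$. If $|y|\le\delta a$, the regular map $G(x)=(f(x)-y)\times\{0\}$ satisfies (3.3.1), because $\delta(2a+|x|)\le9\delta|x|$ for $|x|\ge a/4$. By Theorem 3.3.1(ii), $\Gamma(a,2a)$ is $d$-thick. Apply Fact 3.2.2 to its projection on $X$, with $\ell=\theta a$. $\square$
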